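# Full Conformal Prediction under Shared Random Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sornwanee (2026) proved that full conformal prediction with a stochastic non-conformity measure is valid when the $N+1$ leave-one-out scores are conditionally independent and permutation invariant in distribution. For a learner such as stochastic gradient descent, this calls for a fresh seed in every fit. We remove the independence assumption. Under a joint invariance condition that lets $L$ consecutive fits share a seed, the miscoverage at level $\alpha$ is at most
$$\alpha+\min\{\delta,\sqrt{2\alpha\delta}\},\qquad \delta=\frac{(L-2)_+}{N+1}.$$
The case $L=1$ contains the earlier theorem. Exact validity persists for $L=2$ and can fail for $L\ge3$. Using $m$ seeds costs less than $1/m$ in coverage at every sample size, and a single seed gives miscoverage at most $\sqrt{2\alpha}$. We assume no stability of the learner, and we show that the excess term is optimal up to a universal constant.

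## 1. Full conformal prediction

We observe $Z_i=(X_i,Y_i)\in\mathcal Z$ for $i\le N$, together with $X_{N+1}$, and want a confidence set for $Y_{N+1}$. Put $n=N+1$, and assume that $Z=[Z_i]_{i=1}^n$ is exchangeable.

For $z\in\mathcal Z^n$, write
$$z^{(i)}=(z_1,\dots,z_{i-1},z_{i+1},\dots,z_n,z_i).$$
A score function trains on the first $N$ entries of its input and evaluates the last. It takes values in a totally preordered set $(\mathcal S,\preccurlyeq)$. Let $S_i$ be the score of $Z^{(i)}$. The ranks and the conformal p-value (Vovk et al., 2005) are
$$R_j=\#\{i:S_i\preccurlyeq S_j\},\qquad P=R_n/n .$$
Small scores count against a candidate output, so a residual enters with a minus sign. The confidence set keeps the candidates whose p-value exceeds $\alpha$, and its miscoverage is $\mathbb P(P\le\alpha)$. We call $P$ *valid* if this is at most $\alpha$ for every $\alpha$.

For a permutation $\sigma$, put $z\sigma=[z_{\sigma(p)}]_{p=1}^n$. We regard $\mathrm{Sym}(N)$ as the subgroup of $\mathrm{Sym}(n)$ fixing $n$. All spaces are standard Borel, and all functions and the relation $\preccurlyeq$ are measurable.

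## 2. Shared stochasticity

We use the model of Sornwanee (2026). The algorithmic randomness $\omega$ is independent of $Z$, and
$$S_i=T_i(Z^{(i)};\omega)$$
for stochastic score functions $T=[T_i]_{i=1}^n$. That paper considers two conditions.

- **D.** The law of $T_i(z\sigma)$ depends on neither $i$ nor $\sigma\in\mathrm{Sym}(N)$.
- **CI&D.** There is a variable $C=C(\omega)$ such that, for every $z$ and conditionally on $C$, condition D holds and the scores $T_i(z^{(i)})$, $i\le n$, are independent.

Its main theorem is that CI&D implies validity. It also observes that independence can fail when a seed is reused for reproducibility, and it gives no guarantee for order-dependent learners in that case. We therefore ask:

> *How much coverage does full conformal prediction keep when its fits share their randomness?*

### 2.1 Prior Works

**Conditions for exact validity.** Barber et al. (2023) and Bian and Barber (2023), among others, state that a randomized learner needs to be symmetric only in distribution. For the leave-one-out procedure above, Sornwanee (2026) gave an example satisfying D with $\mathbb P(P\le 1/3)=1/2$. The positive result of that paper rests on exchangeability of the scores, which shared seeds destroy.

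**Modified procedures.** Symmetry of the learner is unnecessary if one may change the procedure into a general permutation test (see Tibshirani et al., 2026). For instance, one can shuffle all $n$ points once and keep track of the test point. Our theorem, like the one it extends, concerns the unmodified procedure.

**Tests from Markov chains.** Chikina, Frieze and Pegden (2017) proved that the start of a stationary reversible Markov trajectory ranks in its lowest $\varepsilon$-fraction with probability at most $\sqrt{2\varepsilon}$, and that this order is optimal. Related Monte Carlo tests are studied by Besag and Clifford (1989), Chikina et al. (2020), and Barber and Ramdas (2026).

We borrow from Chikina, Frieze and Pegden the idea of looking in both directions from an interior point. Their proof uses the conditional independence of the two directions, which fails here. We replace it with a rotation argument (Lemma 2) in the tradition of the cycle lemma of Dvoretzky and Motzkin (1947).

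## 3. Why does condition D not even give approximate validity?

One might hope that D at least limits the loss of coverage. In fact, at any fixed level $\alpha\in(0,1)$, the worst-case coverage under D tends to zero as $n$ grows.

**Proposition 1.** *Let $1\le k\le N$ and $\varepsilon\in(0,1)$. There are i.i.d. data and functions $T_1=\dots=T_n$ satisfying D with*
$$\mathbb P(P\le k/n)\ge(1-\varepsilon)\,\frac{k}{(k+1)^{1+1/k}} .$$

*Proof.* Let the $Y_i$ be Bernoulli with $\mathbb P(Y_i=0)=\theta:=(k+1)^{-1/k}$. Let $U$ be uniform on $[0,1)$, write $\operatorname{frac}$ for the fractional part, and set
$$\varphi(z)=1-n^{-2}\sum_{p\le N}p\,y_p,\qquad T_i(z;U)=\operatorname{frac}\big(U+\varepsilon\varphi(z)\big).$$
Each $T_i(z)$ is uniform, so D holds. When $U<1-\varepsilon$, the scores are ordered as the values $\varphi(Z^{(i)})$. When $Y_n=0$, we have for $i\le N$
$$n^2\big(\varphi(Z^{(i)})-\varphi(Z^{(n)})\big)=iY_i+\sum_{i<p\le N}Y_p .$$
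If, in addition, one of $Y_{n-k},\dots,Y_N$ equals $1$, then $S_i>S_n$ for all $i\le n-k$, so $R_n\le k$. These three events are independent, with probabilities $1-\varepsilon$, $\theta$ and $1-\theta^k$. ∎

Condition D constrains the score at one input at a time. The learners below have a stronger symmetry: their laws as *random functions* are invariant.

## 4. Examples of seed sharing

Consider scores of the form
$$T_i(z;\omega)=h(z\rho_i;\eta_i).\tag{1}$$
Here $h$ is arbitrary, each $\rho_i$ is uniform on $\mathrm{Sym}(N)$, and the remaining randomness $\eta=[\eta_i]$ is exchangeable and independent of the shuffles. For example, $\eta_i$ can hold a common initialization and private inference noise.

Form (1) covers stochastic gradient descent with shuffled or uniformly sampled mini-batches, bagging, and random forests. For these learners, an initial uniform shuffle leaves the joint law of the sampled indices unchanged.

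### 4.1 A Fresh Seed for Every Fit

Suppose the $\rho_i$ are independent and the $\eta_i$ are conditionally i.i.d. given some variable $C$. Then CI&D holds.

### 4.2 One Seed for All Fits

If the generator is reset to the same randomly drawn seed before each fit, then $\rho_1=\dots=\rho_n$. Validity can now fail even for a subsampled mean scored by its residual.

**Proposition 2.** *Let the $Y_i$ be independent fair signs. Keep each training position independently with probability $1/2$, using the same positions in all fits. Let $\hat\mu(z)$ be the mean of the kept outputs, or $0$ if none is kept, and let $T_i(z)=-|y_n-\hat\mu(z)|$. There is a universal $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P(P\le\alpha)\ge c\sqrt\alpha\qquad\text{for all }\alpha\in(0,1/4].$$

The proof is in Appendix D.2.

### 4.3 One Seed per Block of Fits

Let $n=mL$. Split $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_m$ of length $L$, and let $b(i)$ be the index of the block containing $i$. Let $\rho_i$ be constant within each block and independent across blocks. This happens when the fits are divided among $m$ workers with one seed each. The two preceding cases are $L=1$ and $L=n$.

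## 5. General Condition: Block Permutation Invariance in Distribution

Keep the blocks of Section 4.3. Let $\Gamma\subseteq\mathrm{Sym}(n)$ be the group of permutations that map blocks onto blocks.

**Definition 1** (Block Permutation Invariance in Distribution). The functions $T$ satisfy **BD($L$)** if
$$\big[T_i(w_i)\big]_{i=1}^n\overset d=\big[T_{\tau(i)}(w_i\sigma_{b(i)})\big]_{i=1}^n\tag{2}$$
for all $w_1,\dots,w_n\in\mathcal Z^n$, all $\sigma_1,\dots,\sigma_m\in\mathrm{Sym}(N)$ and all $\tau\in\Gamma$. We also say that $T$ satisfies BD($L$) if, for some $T'$ obeying (2), the vectors $[T_i(z^{(i)})]_i$ and $[T'_i(z^{(i)})]_i$ have the same law for every $z$.

The definition asks for no independence. It holds in Section 4.3, because the substitution in (2) permutes the $\eta_i$, permutes the $m$ independent uniform shuffles, and multiplies each shuffle by a fixed permutation.

Moreover, **CI&D implies BD($L$) for every $L$ dividing $n$.** Given $C$, draw independent copies $\omega_1,\dots,\omega_n$ from the conditional law of $\omega$, and put $T_i'(z)=T_i(z;\omega_i)$. By CI&D, this preserves the law of the score vector at each $z$. Conditionally on $C$, both sides of (2) for $T'$ have product laws, and their factors agree by CI&D.

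**Theorem 1.** *Let $Z$ be exchangeable and let $T$ satisfy BD($L$). For every $k\in\{1,\dots,n\}$,*
$$\mathbb P\Big(P\le\frac kn\Big)\le\frac1n\min\Big\{k+(L-2)_+,\ \sqrt{(2k-1)\min\{k+L-1,\,n\}}\Big\}.\tag{3}$$
*In particular, with $\delta=(L-2)_+/n$, every $\alpha\in[0,1]$ satisfies*
$$\mathbb P(P\le\alpha)\le\alpha+\min\{\delta,\sqrt{2\alpha\delta}\}\qquad\text{and}\qquad\mathbb P(P\le\alpha)\le\sqrt{2\alpha}.\tag{4}$$

The theorem has three regimes.

- For $L\le2$, the p-value is valid. The case $L=1$ contains the main theorem of Sornwanee (2026). For $L=2$, validity holds although the scores need not be exchangeable.
- With $m$ seeds, the coverage is at least $1-\alpha-1/m$. Thus $100$ seeds lose at most one percentage point, however large $N$ is.
- With a single seed, $\min\{1,\sqrt{2P}\}$ is a valid p-value for every learner of the form (1).

The proof is in Appendices A–C. Within a block, consecutive fits see inputs that differ by one swap, so the scores are read along a walk. The walk ends at the test point, and it is not Markov because each swap is used only once. We show that if its endpoint often has low rank, then so do many of its interior points, which counting rules out.

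The excess term in (4) has the right order simultaneously in $\alpha$, $L$ and $n$.

**Theorem 2.** *Let $L\ge3$ and $\alpha=k/n$ for an integer $k\ge1$. Assume $\alpha\le1/2$ if $m\ge2$, and $\alpha\le1/16$ if $m=1$. There are i.i.d. data and real-valued $T$ satisfying BD($L$) with*
$$\mathbb P(P\le\alpha)\ge\alpha+\tfrac1{23}\min\{\delta,\sqrt{2\alpha\delta}\}.$$
*For $m=1$, the construction has $\mathbb P(P\le\alpha)\to\frac2\pi\arcsin\sqrt\alpha$ as $n\to\infty$, for every fixed $\alpha\in(0,1)$.*

For example, one shared seed can turn a nominal miscoverage of $5\%$ into more than $14\%$. The proof is in Appendix D.1.

## 6. Conclusion

Joint invariance in distribution gives a coverage guarantee for full conformal prediction without conditional independence. The guarantee is exact when at most two consecutive fits share a seed, and it weakens to a square-root law when all of them do. Invariance at one input at a time gives no coverage in the limit. We have determined the worst-case loss up to a universal constant, but not the best value of that constant.

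## A. Ranks & rotations

We begin with the standard counting fact behind rank tests.

**Lemma 1.** *For every integer $r\ge0$, at most $r$ indices $j$ have $R_j\le r$.*

*Proof.* If the set $I$ of such indices is nonempty, choose $j\in I$ with a largest score. Then $|I|\le R_j\le r$. ∎

The next lemma takes the place of the Markov property. A *word* is a possibly empty sequence of distinct letters. A family of words is *prefix-closed* if it contains every prefix of each of its members.

**Lemma 2.** *Let $\mathcal G$ be a prefix-closed family of words over an alphabet of size $d$. Let $(e_1,\dots,e_d)$ be a uniform ordering of the alphabet, and put*
$$q=\mathbb P\big((e_1,\dots,e_d)\in\mathcal G\big),\qquad \beta_t=\mathbb P\big((e_1,\dots,e_t)\in\mathcal G,\ (e_{t+1},\dots,e_d)\in\mathcal G\big).$$
*Then $\sum_{t=0}^d\beta_t\ge(d+1)q^2$.*

*Proof.* The empty word is a prefix of every word, so $\beta_d=q\ge q^2$. This settles $d=0$.

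For $0\le t<d$, let $I_t$ indicate that the rotation $(e_{t+1},\dots,e_d,e_1,\dots,e_t)$ lies in $\mathcal G$. The two words defining $\beta_t$ are prefixes of rotations $0$ and $t$, so $\beta_t\ge\mathbb E[I_0I_t]$. The law of $(I_0,\dots,I_{d-1})$ is invariant under cyclic shifts, and $\mathbb E I_t=q$. Therefore
$$\sum_{t<d}\beta_t\ge\mathbb E\Big[I_0\sum_{t<d}I_t\Big]=\frac1d\,\mathbb E\Big[\Big(\sum_{t<d}I_t\Big)^2\Big]\ge dq^2 .$$
Adding $\beta_d$ finishes the proof. ∎

The termwise bound $\beta_t\ge q^2$, which drives the Markov chain argument, is false here. If $\mathcal G$ consists of the empty word and the words beginning with one fixed letter, then $q=1/d$, but $\beta_t=0$ for $0<t<d$.

## B. Reduction to a walk on arrangements

The law of $P$ is determined by the law of $Z$ and the laws of the score vectors at fixed $z$. We may therefore assume that $T$ itself obeys (2).

### B.1 Construction

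Let $c_i\in\mathrm{Sym}(n)$ have the list of values $(1,\dots,i-1,i+1,\dots,n,i)$, so that $z^{(i)}=zc_i$. Draw
$$\pi\in\mathrm{Sym}(n),\qquad\sigma_1,\dots,\sigma_m\in\mathrm{Sym}(N),\qquad\tau\in\Gamma$$
uniformly, independently of each other and of $(Z,\omega)$. Define the *arrangements*
$$A_i=\pi\circ c_i\circ\sigma_{b(i)}.$$
Exchangeability gives $Z\overset d=Z\pi$. Applying (2) conditionally on $(Z,\pi,\sigma_1,\dots,\sigma_m,\tau)$ then gives
$$[S_i]_i\overset d=\big[T_{\tau(i)}(ZA_i;\omega)\big]_i .$$

It suffices to prove (3) for the right-hand side, conditionally on $Z=z$ and on $\omega$. From now on, $f_i(x)=T_i(zx;\omega)$ are fixed functions on $\mathrm{Sym}(n)$, and
$$S_i=f_{\tau(i)}(A_i).$$
All remaining randomness is finite.

Call $\ell_i=(\pi(i),\tau(i))$ the *letter* of index $i$. For an arrangement $x$ and a label $a$, let $x*a$ be obtained by exchanging the values $x(n)$ and $a$ in the list of $x$. We have $A_i(n)=\pi(i)$, and $c_{i+1}$ is obtained from $c_i$ by exchanging the values $i$ and $i+1$. Hence, whenever $i$ and $i+1$ lie in the same block,
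$$A_{i+1}=A_i*\pi(i+1),\qquad A_i=A_{i+1}*\pi(i).\tag{5}$$

### B.2 Properties

Let $Q_b=[(A_i,\tau(i))]_{i\in B_b}$ be the *record* of block $b$. It determines the letters and scores of that block. Write $B=B_m$ for the block of the test point, and put $O=(Q_1,\dots,Q_{m-1})$. The *view* from $j\in B$ is
$$V_j=\big(O,\ A_j,\ \tau(j),\ \{\ell_i:i\in B\setminus\{j\}\}\big),$$
whose last entry is an unordered set.

**Lemma 3.**

*(a) For every integer $r\ge0$, we have $\frac1L\sum_{j\in B}\mathbb P(R_j\le r)\le r/n$.*

*(b) The law of $V_j$ does not depend on $j\in B$. For any fixed enumeration $i_1,\dots,i_{L-1}$ of $B\setminus\{j\}$, conditionally on $V_j$, the sequence $(\ell_{i_1},\dots,\ell_{i_{L-1}})$ is a uniform ordering of its letter set.*

*Proof.* Condition on all the letters, that is, on $(\pi,\tau)$. The records are independent, because the $\sigma_b$ are. Each $A_j$ is uniform among the arrangements ending in $\pi(j)$. By (5), a record is a fixed function of its last arrangement and its own letters. So the conditional law of $Q_b$ depends only on the letters of $B_b$, and in the same way for every $b$.

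Also, $(\pi\circ\gamma,\tau\circ\gamma)\overset d=(\pi,\tau)$ for each $\gamma\in\Gamma$. Thus the law of the letter sequence is invariant under permuting the blocks and under permuting indices within a block.

It follows that $Q_1,\dots,Q_m$ are exchangeable. Every block then has the same expected number of indices with $R_j\le r$, and by Lemma 1 this number is at most $r/m$. Dividing by $L$ proves (a).

It also follows that the letters of $B$ are exchangeable given $O$, since the conditional law of $O$ given all letters involves only those outside $B$. Given $O$ and all letters, $A_j$ is uniform among the arrangements ending in $\pi(j)$. Hence the law of
$$(O,A_j,\tau(j),\ell_{i_1},\dots,\ell_{i_{L-1}})$$
depends on neither $j$ nor the enumeration. This proves (b). ∎

## C. Proof of the main theorem

**Step 1: ranks in terms of views.** Fix a view $v=(o,x,s,\Lambda)$. Let $g(v)$ be the number of scores recorded in $o$ that are $\preccurlyeq f_s(x)$. For a word $e=((a_1,s_1),\dots,(a_t,s_t))$ over $\Lambda$, put $x_0=x$ and $x_p=x_{p-1}*a_p$, and define
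$$\operatorname{cost}_v(e)=\#\{1\le p\le t: f_{s_p}(x_p)\preccurlyeq f_s(x)\}.$$

For $j\in B$, define the left and right words
$$e_j^-=(\ell_{j-1},\ell_{j-2},\dots,\ell_{n-L+1}),\qquad e_j^+=(\ell_{j+1},\dots,\ell_n).$$
By (5), following these words from $A_j$ produces the other arrangements of the block. Therefore
$$R_j=1+g(V_j)+\operatorname{cost}_{V_j}(e_j^-)+\operatorname{cost}_{V_j}(e_j^+).\tag{6}$$

**Step 2: the linear bound.** For $L=1$, the first bound in (3) is Lemma 3(a). For $L\ge2$, choose for each $j\in B$ a neighbor $j'\in B$ with $|j-j'|=1$, and let
$$E_j=\{g(V_j)+\operatorname{cost}_{V_j}((\ell_{j'}))\le k-1\}.$$
By Lemma 3(b), all $E_j$ have the same probability. By (6), $R_n\le k$ implies $E_n$. Also, $E_j$ implies $R_j\le k+L-2$, because $B$ has only $L-2$ indices other than $j$ and $j'$. Lemma 3(a) now gives
$$\mathbb P(R_n\le k)\le\frac1L\sum_{j\in B}\mathbb P(E_j)\le\frac{k+L-2}n .$$

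**Step 3: the square-root bound.** Define the prefix-closed, possibly empty family
$$\mathcal G_v=\{e:g(v)+\operatorname{cost}_v(e)\le k-1\}.$$
Let $q(v)$ be the fraction of the orderings of $\Lambda$ that lie in $\mathcal G_v$, and let $V$ have the common law of the views. Since $e_n^+$ is empty, (6) and Lemma 3(b) give
$$\mathbb P(R_n\le k)=\mathbb E\,q(V).$$

If both $e_j^-$ and $e_j^+$ lie in $\mathcal G_{V_j}$, then (6) and $g\ge0$ give $R_j\le2k-1$. Conditionally on $V_j$, the concatenation of $e_j^-$ and $e_j^+$ is a uniform ordering of the letter set. As $j$ runs through $B$, the length of $e_j^-$ runs through $0,\dots,L-1$. Lemma 2 with $d=L-1$, followed by Lemma 3(a), therefore yields
$$\mathbb E\big[q(V)^2\big]\le\frac1L\sum_{j\in B}\mathbb P(R_j\le2k-1)\le\frac{2k-1}n .$$

Next, $q(V_j)>0$ forces $g(V_j)\le k-1$, and hence $R_j\le k+L-1$. Averaging over $j$ with Lemma 3 gives
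$$\mathbb P\big(q(V)>0\big)\le\frac{\min\{k+L-1,\,n\}}n .$$
By the Cauchy–Schwarz inequality, $(\mathbb E\,q(V))^2\le\mathbb E[q(V)^2]\;\mathbb P(q(V)>0)$. This completes the proof of (3).

**Step 4: general levels.** Put $k=\lfloor\alpha n\rfloor$ and $\Delta=(L-2)_+$. If $k=0$, then $\mathbb P(P\le\alpha)=0$. Otherwise (3) gives the bounds $\alpha+\delta$ and $\sqrt{2\alpha}$ directly.

It remains to bound the minimum in (3) by $k+\sqrt{2k\Delta}$. If $\Delta\le2k$, then $k+\Delta\le k+\sqrt{2k\Delta}$. If $\Delta>2k$, then $L-1=\Delta+1$ and
$$(2k-1)(k+\Delta+1)\le2k^2+2k\Delta\le\big(k+\sqrt{2k\Delta}\big)^2 .$$
This proves (4). ∎

## D. Sharpness

### D.1 Proof of Theorem 2

Put $u_s=\binom{2s}s4^{-s}$. This sequence decreases, satisfies $u_s\ge1/(2\sqrt s)$ for $s\ge1$, and has $\sum_{s<r}u_s=2ru_r$.

We use Sparre Andersen's theorem (Feller, 1971, §XII.8). For i.i.d. symmetric steps with a continuous distribution, the number of positive partial sums among the first $d$ equals $s$ with probability $u_su_{d-s}$. This number divided by $d$ has limiting distribution function $\frac2\pi\arcsin\sqrt x$.

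**A score that performs a random walk.** Let the outputs $Y_i$ and the seed variables $U_1,\dots,U_N$ be independent and uniform on $[0,1)$. Define
$$H(z)=\frac1N\sum_{p\le N}\operatorname{frac}(y_p+U_p)\in[0,1).$$
Permuting the training inputs amounts to permuting the $U_p$. So the random functions $z\mapsto H(z\sigma)$ and $H$ have the same law. Furthermore,
$$N\big(H(Z^{(i+1)})-H(Z^{(i)})\big)=\operatorname{frac}(Y_i+U_i)-\operatorname{frac}(Y_{i+1}+U_i).$$

In the list $Y_1+U_1,\ Y_2+U_1,\ Y_2+U_2,\ Y_3+U_2,\dots$, each term contains a new uniform variable. The fractional parts are therefore i.i.d. uniform, and the increments above are i.i.d., symmetric and continuous. Reading them backwards from $n$, the rank of $H(Z^{(n)})$ among $[H(Z^{(i)})]_{i\in B}$ is at most $r$ with probability
$$F_L(r)=\sum_{s<r}u_su_{L-1-s}\ge2r\,u_ru_L\ge\tfrac12\sqrt{r/L},\qquad1\le r\le L.$$

**The construction.** Let $r=\min\{k,\lfloor L/16\rfloor\}$ if $L\ge16$, and $r=1$ otherwise. Independently of $H$, choose a uniform block $B^*$, and then a uniform set $J$ of $k-r$ indices outside $B^*$. This is possible: for $m\ge2$ we have $k\le n/2\le n-L$, and for $m=1$ the hypothesis gives $r=k$. Set
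$$T_i=\begin{cases}H,&i\in B^*,\\-1,&i\in J,\\2,&\text{otherwise.}\end{cases}$$
The law of $(B^*,J)$ is $\Gamma$-invariant, and only one block reads its input. Hence (2) holds.

With probability $(k-r)/n$ we have $n\in J$, and then $R_n=k-r$. With probability $1/m$ we have $B^*=B$, and then $R_n$ is $k-r$ plus the rank within the block. Consequently,
$$n\big(\mathbb P(P\le\alpha)-\alpha\big)\ge LF_L(r)-r .$$

If $L\ge16$, then $\min\{k,L/32\}\le r\le L/16$, so
$$LF_L(r)-r\ge\tfrac14\sqrt{rL}\ge\tfrac1{23}\min\big\{L-2,\sqrt{2k(L-2)}\big\}.$$

If $3\le L\le15$, we telescope from $2u_1=1$, using $u_l=u_{l-1}(2l-1)/(2l)$:
$$LF_L(1)-1=Lu_{L-1}-1=\sum_{l=2}^{L-1}\frac{l-1}{2l}\,u_{l-1}\ge\sum_{l=2}^{L-1}\frac{\sqrt{l-1}}{4l}\ge\frac{L-2}{23}.$$

Dividing by $n$ gives the lower bound. For $m=1$, every $T_i$ equals $H$, and the limit follows from Sparre Andersen's theorem. ∎

### D.2 Proof of Proposition 2

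Let $\kappa_1,\dots,\kappa_N$ be the inclusion indicators, extended by independent copies $\kappa_0$ and $\kappa_n$. Put
$$K=\sum_{p=1}^N\kappa_p,\qquad M_i=\sum_{p=1}^{i-1}\kappa_pY_p+\sum_{p=i+1}^n\kappa_{p-1}Y_p .$$
Outside the event $K=0$, which has probability $2^{-N}$, we have $S_i=Y_iM_i/K-1$. Hence
$$P=\tfrac1n\#\{i:Y_iM_i\le Y_nM_n\}.$$

**The limit.** The vectors $(\kappa_pY_p,\kappa_{p-1}Y_p)$ are bounded martingale differences. Their average outer product converges almost surely to the matrix with diagonal entries $1/2$ and off-diagonal entries $1/4$. By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), their partial-sum process divided by $\sqrt n$ converges to a Brownian motion with this covariance.

The difference and the sum of its two coordinates are independent, with variance rates $1/2$ and $3/2$. Reversing time, the linear interpolation of $1-i/n\mapsto\sqrt{2/n}\,M_i$, extended constantly up to $t=1$, thus converges in law in $C[0,1]$ to
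$$\xi(t)=G+W(t)-\tfrac12W(1).$$
Here $W$ is a standard Brownian motion and $G\sim N(0,3/4)$ is independent of it.

Changing $Y_n$ moves each $M_i$ by at most $2$, so $Y_n$ converges jointly to a fair sign $Y$ independent of $(G,W)$. The empirical measure of the points $(1-i/n,Y_i)$ converges in probability to the product of Lebesgue measure and a fair sign. By Skorokhod's representation, we may take all three convergences to be almost sure. On $\{Y\xi(0)<0\}$, the portmanteau inequality for the closed sets $\{(t,y):y\xi(t)\le-|\xi(0)|+\epsilon\}$, with $\epsilon\downarrow0$, gives
$$\limsup_nP\le\tfrac12\operatorname{Leb}\{t:|\xi(t)|\ge|\xi(0)|\}.$$

**An event forcing a small p-value.** Let
$$E=\{Y=-1,\ \ G>3,\ \ W>-2\text{ on }[0,1],\ \ W<0\text{ on }[\alpha,1]\}.$$
On $E$, the function $\xi$ is positive, and $\xi<\xi(0)$ on $[\alpha,1]$. So $\limsup_nP\le\alpha/2$ on $E$, and Fatou's lemma gives $\liminf_n\mathbb P(P\le\alpha)\ge\mathbb P(E)$.

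By Brownian scaling, with a probability $c_1>0$ not depending on $\alpha$, the path $W$ stays above $-2\sqrt\alpha\ge-1$ on $[0,\alpha]$ and has $W(\alpha)\le-\sqrt\alpha$. From there it reaches $-1$ before $0$ with probability at least $\sqrt\alpha$. It then stays in $(-2,0)$ for one further unit of time with a universal probability $c_2>0$. The strong Markov property yields
$$\mathbb P(E)\ge\tfrac12\,\mathbb P(G>3)\,c_1c_2\sqrt\alpha .\qquad\blacksquare$$
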